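\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\noindent{\LARGE An elementary proof of the strong consistency of local linear regression under censorship\par}
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Bouhadjera, Ould Sa\"id and Remita stated a uniform almost sure rate for the local linear smoother of right censored data. We give a short proof from the inequalities of Hoeffding and Chernoff. No limit theorem for the Kaplan--Meier estimator is used: a one-line recursion controls its weights up to the largest observation. Two of the six original assumptions are dropped. The original proof tacitly uses regularity of the kernel, without which the statement is false; we make this regularity explicit, in a weaker form.

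\smallskip
\noindent{\bf Key Words:} censored data; Hoeffding's inequality; Kaplan--Meier weights; local linear estimation; uniform almost sure rate.

\section{Introduction}

A common way to estimate a regression function from right censored responses is to divide each uncensored response by its estimated probability of being observed, and then to smooth. This device goes back to Koul {\it et al.} (1981). Guessoum and Ould Sa\"id (2008) combined it with kernel smoothing. Bouhadjera {\it et al.} (2020) combined it with local linear smoothing, and their main theorem gives the uniform almost sure rate $h^\nu+\sqrt{\log n/(nh)}$ for a $\nu$-H\"older regression function. A relative error version appears in Bouhadjera and Ould Sa\"id (2022).

This note gives a simpler proof of that theorem. The original argument has four propositions and nine lemmas. It centers the numerator and the denominator of the estimator, which are double sums, and it quotes a law of the iterated logarithm for the Kaplan--Meier estimator. This last step is delicate, because few observations remain at risk near the end of the support of the response, and the Kaplan--Meier rate there depends on the tails (Chen and Lo (1997)). For this reason Maillot and Viallon (2007), who treat the kernel smoother by empirical process methods, either truncate the response or impose an integrability condition and a restriction on the bandwidth. The inequalities of Goldberg (2019) require an atom at the endpoint.

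We avoid the uniform Kaplan--Meier rate altogether. A local average involves about $nh$ observations, so it is enough that the weight of the $k$-th largest observation have an error of order $\sqrt{\log n/k}$, and that the top $\mathrm{O}(\log n)$ weights have a sum of order $\log n$. Each of these facts comes from a telescoping sum. Rates for the Kaplan--Meier estimator up to a large order statistic are known from the much finer studies of Cs\"org\H{o} (1996) and Gin\'e and Guillou (1999). We do not use their results, and we have not seen our derivation elsewhere. For the smoothing itself we bound the weights of the smoother, as in Tsybakov (2009, Section 1.6), and condition on the covariates, a classical step also used by Bettinger {\it et al.} (2026).

Section 2 defines the estimator. Section 3 states the theorem and the three propositions behind it. Section 4 shows why conditions on the kernel are needed, and Section 5 contains the proofs.

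\section{Model and estimators}

Let $(X_i,Z_i,C_i)$, $i\ge1$, be independent copies of $(X,Z,C)$ on a complete probability space. The pair $(X,Z)$ has a density, and the censoring time $C$ is independent of it. We write $f$ for the density of $X$, $H$ for the distribution function of $Z$, $\tau_H$ for its upper endpoint, and $\Gb(t)=\PP(C>t)$. As in Bouhadjera {\it et al.} (2020), we suppose throughout that
\[
Z \text{ is bounded}\qquad\text{and}\qquad \gamma:=\Gb(\tau_H)>0 .
\]
One observes $X_i$, $Y_i=\min(Z_i,C_i)$ and $\delta_i=\ind_{\{Z_i\le C_i\}}$ for $i\le n$, and estimates $\mu(x)=\E[Z|X=x]$. Nothing else is assumed about the law of $Z-\mu(X)$, and the law of $C$ may have atoms. Since $Z$ has a density, almost surely no uncensored $Y_i$ is such an atom or is tied with another observation.

Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered observations, with indicators $\delta_{(i)}$. The Kaplan and Meier (1958) estimator of $\Gb$ is
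\[
\Gb_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad\text{for } t<Y_{(n)},\qquad \Gb_n(t)=0\quad\text{otherwise}.
\]
The ideal and estimated censoring weights, and the corresponding synthetic responses, are
\[
\omega_i=\frac{\delta_i}{\Gb(Y_i)},\qquad \widehat\omega_i=\frac{\delta_i}{\Gb_n(Y_i-)},\qquad Z_i^\star=\omega_iY_i,\qquad \widehat Z_i^\star=\widehat\omega_iY_i .
\]
We have $0\le\omega_i\le1/\gamma$ and, by the independence of $C$,
\begin{equation}\label{unbiased}
\E[\omega_i|X_i,Z_i]=1,\qquad \E[Z_i^\star|X_i]=\mu(X_i).
\end{equation}

Given a kernel $K$ and a bandwidth $h=h_n$, put
\[
u_i=u_i(x)=\frac{X_i-x}{h},\qquad K_i=K(u_i),\qquad T_\ell=\sum_{i=1}^n u_i^\ell K_i,\qquad D=T_0T_2-T_1^2 .
\]
The local linear estimator is the intercept of the least squares line through the points $(u_i,\widehat Z_i^\star)$ with weights $K_i$. Explicitly, with the convention $0/0=0$,
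\begin{equation}\label{LLR}
\widehat\mu(x)=\sum_{i=1}^nW_i\widehat Z_i^\star,\qquad W_i=\frac{T_2K_i-T_1u_iK_i}{D}.
\end{equation}

\begin{remark}\rm
Formula (\ref{LLR}) is formula (7) of Bouhadjera {\it et al.} (2020), with one of its two summations carried out. They write $\Gb_n(Y_i)$ in place of $\Gb_n(Y_i-)$. The two agree at every uncensored observation below $Y_{(n)}$. At $Y_{(n)}$ their formula divides by zero, so a convention is needed. Our proof also applies, unchanged, if that weight is set to $0$.
\end{remark}

\section{Assumptions and Main results}

Let $\CC$ be a compact subset of $\{f>0\}$. The letters $c$ and $M$ denote positive nonrandom constants, independent of $n$ and $x$, whose values may change. We keep the original labels of the assumptions.
\begin{itemize}
\item[A1.] $h\to0$ and $nh/\log n\to\infty$.
\item[A2.] $K$ is a bounded symmetric probability density. Moreover:
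\begin{itemize}
\item[(i)] there are $p\ge1$ and $V<\infty$ such that both $\varphi(u)=K(u)$ and $\varphi(u)=uK(u)$ satisfy $\sum_r|\varphi(t_{r+1})-\varphi(t_r)|^p\le V$ for every finite increasing sequence $(t_r)$;
\item[(ii)] $K(u)\le M(1+|u|)^{-q}$ for some $q>2$.
\end{itemize}
\item[A3.] $f$ is continuous.
\item[A6.] For some $\nu>0$, $|\mu(x)-\mu(y)|\le M|x-y|^\nu$ for all $x,y\in\R$.
\end{itemize}

\noindent{\sf Remarks on the Assumptions.}
The original A4 and A5, on the smoothness of conditional moments, are not needed, and neither is the differentiability of $f$.

Conditions (i) and (ii) are not printed in the original A2, but the original proof uses stronger ones. Its covering inequality (11) rests on H\"older continuity of $K$, and its bias bound takes $|X_2-x|$ to be of order $h$, which means bounded support. An $\alpha$-H\"older kernel with bounded support satisfies (ii), and satisfies (i) with $p=1/\alpha$. The Gaussian and Epanechnikov kernels named in that paper satisfy both with $p=1$, and so does the uniform kernel. Section 4 shows that the theorem becomes false if either (i) or (ii) is deleted.

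\begin{theorem}\label{main}
Under A1, A2, A3 and A6, almost surely for all large $n$,
\[
\sup_{x\in\CC}|\widehat\mu(x)-\mu(x)|\le M\bigg(h^\nu+\sqrt{\frac{\log n}{nh}}\bigg).
\]
\end{theorem}

Put $\xi_i=Z_i^\star-\mu(X_i)$. When $D>0$ the $W_i$ sum to one, so
\begin{equation}\label{decomp}
\widehat\mu(x)-\mu(x)=\underbrace{\sum_iW_i\big(\mu(X_i)-\mu(x)\big)}_{\BB_1(x)}+\underbrace{\sum_iW_i\xi_i}_{\BB_2(x)}+\underbrace{\sum_iW_iZ_i(\widehat\omega_i-\omega_i)}_{\BB_3(x)} .
\end{equation}
The three terms are controlled by the following propositions.

\begin{proposition}\label{design}
Under A1--A3, almost surely for all large $n$ and all $x\in\CC$, we have $D>0$ and
\begin{equation}\label{sums}
\sum_i(1+|u_i|)K_i\le Mnh,\qquad \frac{|T_1|+T_2}{D}\le\frac{M}{nh}.
\end{equation}
\end{proposition}

\begin{proposition}\label{noise}
Under A1--A3, for $\varphi(u)=K(u)$ and $\varphi(u)=uK(u)$, almost surely for all large $n$,
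\[
\sup_{x\in\CC}\Big|\sum_i\varphi(u_i)\xi_i\Big|\le M\sqrt{nh\log n}.
\]
\end{proposition}

\begin{proposition}\label{km}
Almost surely for all large $n$, the bound
\[
\sum_i|v_i|\,|\widehat\omega_i-\omega_i|\le M\sqrt{\frac{\log n}{N}}
\]
holds simultaneously for all real $N\ge\log n$ and all $v\in\R^n$ with $\sum_i|v_i|\le1$ and $\max_i|v_i|\le1/N$.
\end{proposition}

\section{Two examples}

These examples play no part in the proof. In both, $X$ is standard normal, $h=n^{-1/5}$ and $C\equiv5$, so that nothing is censored. Both satisfy A1--A6 as originally printed, with $\nu=1$.

\medskip\noindent{\sf Without (i).}
Let $K$ be the uniform density on a symmetric, compact, nowhere dense set $F$ of positive measure. Let $\CC=[0,1]$, and let $Z$ be uniform on $[1,2]$ and independent of $X$. The finite union $\bigcup_{i\le n}(X_i-hF)$ is nowhere dense, so it misses some $x\in\CC$. At this point every $K_i$ vanishes, so $\widehat\mu(x)=0$, whereas $\mu(x)=3/2$. The uniform error is at least $3/2$ for every $n$.

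\medskip\noindent{\sf Without (ii).}
Let $K(u)$ be proportional to $(1+|u|)^{-q}$ with $1<q<2$, and let $\CC=\{0\}$. Take $Z=3-e^{-X^2}+U$, with $U$ uniform on $[-1,1]$ and independent of $X$. Put $R_\ell=\sum_iu_i^\ell K_i(Z_i-\mu(0))$. Then $\E T_0\sim f(0)nh$, and $\E T_1=\E R_1=0$ by symmetry. The region $1\le X\le2$ gives $\E R_0\ge cnh^q$. These four sums have bounded terms, so by Lemma \ref{ineq} below they are almost surely within $\mathrm{O}(\sqrt{n\log n})=\mathrm{o}(nh^2)$ of their means. Counting the $X_i$ in $[h,2h]$ gives $T_2\ge cnh$ eventually. Hence, for large $n$,
\[
\widehat\mu(0)-\mu(0)=\frac{R_0-R_1T_1/T_2}{T_0-T_1^2/T_2}\ge c\,h^{q-1},
\]
whereas the bound in Theorem \ref{main} is $\mathrm{O}(h)$. Thus the number $2$ in (ii) cannot be lowered.

\section{Proofs and Auxiliary results}

The two inequalities that we use are stated in Lemma \ref{ineq} at the end of this section. All exceptional events below have summable probabilities, so by the Borel--Cantelli lemma they occur only finitely often.

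\medskip\noindent{\bf Proof of Proposition \ref{km}.}
Put $\varepsilon_k=\gamma^{-1}\sqrt{6\log n/k}$.

\smallskip\noindent{\it Step 1: an uncensored weight is close to the mean of the weights above it.}
For $t<\tau_H$, (\ref{unbiased}) gives
\[
\E[\omega_j|Y_j>t]=\frac{\E[\omega_j\ind_{\{Z_j>t\}}]}{(1-H(t))\Gb(t)}=\frac1{\Gb(t)} .
\]
Fix $i$. Condition on $(Z_i,C_i)$, with $\delta_i=1$, and on the set $J_i=\{j\le n:Y_j>Y_i\}$. The $\omega_j$, $j\in J_i$, are then independent, lie in $[0,1/\gamma]$, and have mean $1/\Gb(Y_i)=\omega_i$. Apply Hoeffding's inequality to them for each $i$, and once to the whole sample. Outside an event of probability at most $2(n+1)n^{-3}$,
\[
\Big|\sum_{j\in J_i}(\omega_j-\omega_i)\Big|\le\gamma^{-1}\sqrt{6|J_i|\log n}\quad\text{whenever }\delta_i=1,\qquad \Big|\sum_{j=1}^n(\omega_j-1)\Big|\le n\varepsilon_n .
\]
The rest of the proof is deterministic. Relabel the sample in \emph{decreasing} order, $Y_1\ge\dots\ge Y_n$, and put $m_k=(\omega_1+\dots+\omega_k)/k$. If $\delta_k=1$ then $Y_k$ is not tied, so $J_k=\{1,\dots,k-1\}$. Therefore
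\begin{equation}\label{means}
\delta_k|m_k-\omega_k|\le\varepsilon_k\quad(1\le k\le n),\qquad |m_n-1|\le\varepsilon_n .
\end{equation}

\smallskip\noindent{\it Step 2: the recursion.}
By the definition of $\Gb_n$, we have $\widehat\omega_k=\delta_k/g_k$, where the numbers $g_k\in(0,1]$ are given by
\[
g_n=1,\qquad g_{k-1}=g_k\Big(1-\frac{1-\delta_k}{k}\Big)\quad(2\le k\le n).
\]
For $2\le k\le n$,
\begin{equation}\label{recursion}
g_{k-1}m_{k-1}-g_km_k=\delta_k\,g_k\,\frac{m_k-\omega_k}{k-1}.
\end{equation}
Indeed, if $\delta_k=0$ then $g_{k-1}=\frac{k-1}{k}g_k$ and $m_{k-1}=\frac{k}{k-1}m_k$. If $\delta_k=1$ then $g_{k-1}=g_k$ and $(k-1)m_{k-1}=km_k-\omega_k$. Summing (\ref{recursion}) and using (\ref{means}), we get
\[
|g_km_k-1|\le\varepsilon_n+\sum_{j=k+1}^n\frac{\varepsilon_j}{j-1}\le\varepsilon_k+2\varepsilon_1\sum_{j>k}j^{-3/2}\le5\varepsilon_k .
\]
Let $k_0=\lceil600\gamma^{-2}\log n\rceil$, which is less than $n$ for large $n$. For $k\ge k_0$ we have $5\varepsilon_k\le1/2$ and $m_k\le1/\gamma$, hence $g_k\ge\gamma/2$. By (\ref{means}) again,
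\begin{equation}\label{bulk}
|\widehat\omega_k-\omega_k|=\frac{\delta_k|1-g_k\omega_k|}{g_k}\le\frac{12\,\varepsilon_k}{\gamma}\qquad(k\ge k_0).
\end{equation}

\smallskip\noindent{\it Step 3: the largest observations.}
The definition of $g_k$ also gives $\widehat\omega_k=k/g_k-(k-1)/g_{k-1}$ for $k\ge2$, and $0\le\widehat\omega_1\le1/g_1$. So $\widehat\omega_1+\dots+\widehat\omega_{k_0}\le k_0/g_{k_0}\le2k_0/\gamma$, and
\begin{equation}\label{top}
\sum_{k\le k_0}|\widehat\omega_k-\omega_k|\le\frac{3k_0}{\gamma}\le M\log n .
\end{equation}
Finally, $\sum_k|v_k|k^{-1/2}\le N^{-1}\sum_{k\le N}k^{-1/2}+N^{-1/2}\le3N^{-1/2}$. With (\ref{bulk}) and (\ref{top}) this yields
\[
\sum_k|v_k|\,|\widehat\omega_k-\omega_k|\le M\,\frac{\log n}{N}+M\sqrt{\frac{\log n}{N}},
\]
and the claim follows because $N\ge\log n$. \done

\noindent{\bf Proof of Proposition \ref{design}.}
By A2(i), $K$ has one-sided limits everywhere, hence only countably many discontinuities. Being a symmetric density, it is therefore bounded below by a positive constant on two intervals $\pm[a,a+2\theta]$ with $a,\theta>0$. Choose $\eta>0$ such that $c\le f\le M$ within distance $2\eta$ of $\CC$.

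Cut $\R$ into cells of length $\theta h$, and keep those that come within distance $\eta$ of $\CC$. There are $\mathrm{O}(1/h)=\mathrm{O}(n)$ of them. For large $n$, the number of $X_i$ in each is binomial, with mean between two positive multiples of $nh$. By Chernoff's inequality the event
\[
E_n=\{\text{every kept cell contains between $cnh$ and $Mnh$ of the $X_i$}\}
\]
fails with probability $\mathrm{O}(ne^{-cnh})$, which is summable by A1.

Suppose that $E_n$ holds, that $n$ is large and that $x\in\CC$. Points outside the kept cells have $|u_i|\ge\eta/h$. Summing cell by cell and using A2(ii),
\[
\sum_i(1+|u_i|)K_i\le Mnh\sum_{j\ge0}(1+j\theta)^{1-q}+Mn(h/\eta)^{q-1}\le Mnh .
\]
In particular $|T_1|\le Mnh$. Each of the two intervals $x\pm h[a,a+2\theta]$ contains a kept cell. Retaining only the points in these two cells, we find
\[
T_0\ge cnh,\qquad D=\sum_{i<j}(u_i-u_j)^2K_iK_j\ge c(nh)^2 .
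\]
Thus both $|T_1|/D$ and $T_2/D=(1+T_1^2/D)/T_0$ are at most $M/(nh)$. \done

\noindent{\bf Proof of Proposition \ref{noise}.}
Condition on values of $X_1,\dots,X_n$ for which $E_n$ holds. By (\ref{unbiased}), the $\xi_i$ are then independent, centered and bounded by a constant. Write $\varphi_i(x)=\varphi(u_i(x))$. As $\varphi$ is bounded, (\ref{sums}) gives $\sum_i\varphi_i(x)^2\le Mnh$ for all $x\in\CC$.

Call $x$ and $y$ \emph{separated} if $\max_i|\varphi_i(x)-\varphi_i(y)|>1/n$. If $x_1<\dots<x_s$ are pairwise separated, then by A2(i)
\[
(s-1)n^{-p}\le\sum_{i=1}^n\sum_{r<s}|\varphi_i(x_{r+1})-\varphi_i(x_r)|^p\le nV .
\]
So $\CC$ has a maximal pairwise separated subset, with at most $1+Vn^{p+1}$ points. By Hoeffding's inequality with $A=p+3$, we have $|\sum_i\varphi_i(x)\xi_i|\le M\sqrt{nh\log n}$ at all these points, except with conditional probability at most $Mn^{-2}$. By maximality, every $x\in\CC$ fails to be separated from one of these points, and the sums at the two points differ by at most $\max_i|\xi_i|\le M$. The total probability of failure is at most $\PP(E_n^c)+Mn^{-2}$, which is summable. \done

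\noindent{\bf Proof of Theorem \ref{main}.}
Since $K(u)$ and $uK(u)$ are bounded, (\ref{LLR}) and (\ref{sums}) give, for all $x\in\CC$,
\[
\max_i|W_i|\le\frac{M}{nh},\qquad\sum_i|W_i|\le M,\qquad\sum_i|u_iW_i|\le\frac{T_2}{D}\Big(\sum_i|u_i|K_i+|T_1|\Big)\le M .
\]
If $\nu\le1$, then $|u|^\nu\le1+|u|$, and A6 yields $|\BB_1(x)|\le Mh^\nu$. If $\nu>1$, then A6 makes $\mu$ constant and $\BB_1(x)=0$. By (\ref{sums}) and Proposition \ref{noise},
\[
|\BB_2(x)|=\Big|\frac{T_2}{D}\sum_iK_i\xi_i-\frac{T_1}{D}\sum_iu_iK_i\xi_i\Big|\le M\sqrt{\frac{\log n}{nh}} .
\]
Since $Z$ is bounded, Proposition \ref{km} with $N=nh$ and $v_i=W_i/M$ gives the same bound for $|\BB_3(x)|$. The theorem follows from (\ref{decomp}). \done

\begin{lemma}[Hoeffding (1963); Chernoff (1952)]\label{ineq}
If $U_1,\dots,U_k$ are independent and centered, with $|U_j|\le b_j$, then for $A>0$ and $n\ge2$,
\[
\PP\bigg(\Big|\sum_jU_j\Big|>\Big(2A\log n\sum_jb_j^2\Big)^{1/2}\bigg)\le2n^{-A}.
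\]
If $B$ is binomial with mean $\lambda$, then $\PP(|B-\lambda|>\lambda/2)\le2e^{-\lambda/12}$.
\end{lemma}

\section*{Concluding remarks}

The proof consists of a count of points in cells, two conditional applications of Hoeffding's inequality, and the recursion (\ref{recursion}). It needs no Taylor expansion, covariance computation, martingale or empirical process theorem. We do not claim the rate $\sqrt{\log\log n/n}$ that Bouhadjera {\it et al.} (2020) state for the Kaplan--Meier term, and the theorem does not require it. Their inequality (9) for that term cannot hold as written, since $\Gb_n(\tau_H)=0<\Gb(\tau_H)$.

Several ingredients have close precedents. Step 3 expresses the conservation of mass in Efron's (1967) redistribution to the right; see also Satten and Datta (2001). Telescoping a product, as in (\ref{recursion}), is in the spirit of the integral identity for $\Gb_n/\Gb$ in Gill (1980), with the running mean $m_k$ in place of $1/\Gb$. The polynomial covering bound under bounded $p$-variation is due to Gin\'e and Nickl (2009, Lemma 1); we proved directly the case that we need.

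Proposition \ref{km} involves neither the covariates nor the kernel. It therefore bounds the cost of estimating $\Gb$ in any linear smoother whose weights are $\mathrm{O}(1/N)$, with $N\ge\log n$, and have a bounded absolute sum, even when these weights depend on the data.

\end{document}
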